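# Optimal Feedback Investment with Herd Behaviour and the Limits of Rational Decision Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, we study the investment problem of Wang and Zhao, in which a following agent is penalized for deviating from a leading expert. Their formula is optimal among deterministic decisions. We solve the problem over all adapted decisions, for exponential utility and for every smooth utility whose risk tolerance lies between two positive constants and has bounded derivatives. The optimal decision is a unique feedback of wealth, determined by one scalar parabolic equation. For exponential utility with unequal risk aversion coefficients, we prove three further results. First, the feedback strictly outperforms every deterministic decision, and the ratio of their losses relative to the Merton value is unbounded over the parameters. Second, it is a convex combination of the two agents' rational decisions for every horizon if and only if the follower is the more risk-averse agent or the decay rate of the penalty is at least two. Third, in the remaining case, convexity fails beyond a finite critical horizon, for which we give an explicit lower bound that becomes exact as the Sharpe ratio tends to infinity.

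## 1 Introduction

Investors often adjust their portfolios towards those of prominent professionals. This tendency, known as herd behaviour, has long been studied in finance [1]. To quantify it, the prior work of Wang and Zhao [2] added to the Merton problem [3] a quadratic penalty on the distance between the decisions of a following agent and a leading expert. Its main theorem expresses the follower's decision through one implicit constant. That decision is a convex combination of the two agents' Merton decisions, and the weight is called the investment opinion.

The proof in [2] treats the terminal wealth as a normal random variable, which is justified for deterministic decisions. Later studies considered imitation of decision changes [4], mutual influence [5], consumption [6] and regulation [7]. They build on the same variational method and also obtain deterministic decisions. Penalties on the distance from a benchmark portfolio have been studied under growth-rate and mean-variance criteria as well [8, 9]. However, we know of no solution to the problem in [2] for an agent who can react to his/her wealth. The difficulty is that the additive penalty prevents wealth from factoring out of the Hamilton–Jacobi–Bellman equation.

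In this paper, we solve that problem over all adapted decisions, for a class of utilities that contains the exponential one (Theorem 1). The formula of [2] keeps its shape, but its constant becomes a martingale and its risk aversion coefficient becomes a process. For exponential utility with unequal risk aversion coefficients, the improvement is strict and can be arbitrarily large in relative terms (Theorem 2). In that setting, we also determine exactly when the convexity of the decomposition, and the monotonicity of the opinion in wealth and in the herd coefficient, hold for all horizons (Theorems 3–5).

Several of our tools are classical. Equations for the risk tolerance go back to Black; see [10]. Related quasilinear transformations appear in [11, 12]. Our construction follows the pattern of the four step scheme [13], and the verification is a convexity argument in the spirit of [14].

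Section 2 states the problem and Section 3 solves it. Section 4 analyzes the investment opinion, Section 5 evaluates our bounds on the parameters of [2], and Section 6 concludes.

## 2 Problem Formulation

### 2.1 The Traditional Merton Problem

Let $W$ be a Brownian motion with respect to a filtration $\{\mathscr F_t\}$ satisfying the usual conditions. The market has interest rate $r>0$, excess return rate $v>0$ and volatility $\sigma>0$. An agent who holds the amount $P(t)$ of the risky asset has wealth
$$dX(t)=[rX(t)+vP(t)]\,dt+\sigma P(t)\,dW_t,\qquad t\in[0,T].\tag{1}$$
For the exponential utility $\phi(x)=-e^{-\alpha_i x}/\alpha_i$ with $\alpha_i>0$, the Merton decision, or *rational decision*, is
$$\bar P_i(t)=\frac{v}{\alpha_i\sigma^2}e^{r(t-T)}.$$

### 2.2 Optimal Investment with Herd Behaviour

The leading expert A2 uses $\bar P_2$. The following agent A1 has utility $\phi$, initial wealth $x_1\in\mathbb R$, herd coefficient $\theta>0$ and decay rate $\rho\ge0$. Let $\mathcal U$ be the set of progressively measurable $P_1$ with $\int_0^TP_1^2\,dt<\infty$ almost surely. The average deviation of [2] is random for such decisions, so we take its expectation.

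**Problem 1.** Subject to (1) and $X_1(0)=x_1$, maximize over $P_1\in\mathcal U$
$$\mathbb E\phi(X_1(T))-\frac\theta2\,\mathbb E\int_0^Te^{\rho r(T-t)}[P_1(t)-\bar P_2(t)]^2dt.$$

Put $\kappa=(2-\rho)r$. For exponential utility with coefficient $\alpha_1$, the best deterministic decision is [2, Theorem 1]
$$P_1^\circ(t)=\frac{\eta^\circ\alpha_2\sigma^2e^{\kappa(T-t)}+\theta}{\eta^\circ\alpha_1\sigma^2e^{\kappa(T-t)}+\theta}\,\bar P_2(t),\qquad \eta^\circ=\mathbb Ee^{-\alpha_1X_1^\circ(T)}.\tag{2}$$

To simplify the notation, we define
$$\lambda=\frac v\sigma,\quad \gamma=1-\frac{\alpha_1}{\alpha_2},\quad b=(1-\gamma)\lambda>0,\quad \varepsilon=\Big(\gamma-\frac12\Big)^+,\quad \vartheta=\frac{\theta}{\alpha_1\sigma^2},\quad k(t)=\vartheta e^{-\kappa(T-t)}.$$
Let $Y_t=\alpha_1e^{r(T-t)}X_1(t)$, $u_t=\alpha_1\sigma e^{r(T-t)}P_1(t)$ and $U(y)=\alpha_1\phi(y/\alpha_1)$. After multiplication by $\alpha_1$, the objective becomes
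$$J(u;y)=\mathbb EU(Y_T)-\frac12\mathbb E\int_0^Tk(u-b)^2dt,\qquad dY=u(\lambda\,dt+dW),\quad Y_0=y.$$
The decisions $\bar P_1$ and $\bar P_2$ correspond to $u\equiv\lambda$ and $u\equiv b$. We write $u^\circ$ for (2) and $V(y)=\sup_uJ(u;y)$. For non-exponential utility, $\alpha_1>0$ is merely a choice of unit.

**Assumption 1.** $U$ is smooth on $\mathbb R$ with $U'>0>U''$. The risk tolerance $-U'/U''$ takes values in some $[m,M]\subset(0,\infty)$, and each of its derivatives is bounded.

This covers all finite positive mixtures of exponential utilities. It implies that $U'$ maps $\mathbb R$ onto $(0,\infty)$ and that $0\le U(\infty)-U(y)\le MU'(y)$. Thus $J$ is well defined in $[-\infty,\infty)$, and $J=-\infty$ unless $\mathbb E\int_0^Tu^2dt<\infty$.

## 3 Solution to the Optimal Investment Problem

Let $C_b^\infty$ denote the smooth functions that are bounded together with each derivative. We use two standard results on $[0,T]\times\mathbb R$.

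**(F1) Existence.** If $a,G\in C_b^\infty(\mathbb R^2)$, $\inf a>0$ and $R_0\in C_b^\infty(\mathbb R)$, then $R_\tau=\partial_z[a(z,R)R_z+G(z,R)]$ with $R(0,\cdot)=R_0$ has a solution in $C_b^\infty$. This follows from [15, Theorem V.8.1] and repeated use of the Schauder theorem [15, Theorem IV.5.1].

**(F2) Maximum principle** [16, Chapter 2]. Let $\psi$ be smooth and bounded above, with $\psi_\tau\le a\psi_{zz}+a_1\psi_z+a_0\psi$, where the coefficients are bounded and continuous and $\inf a>0$. If $\psi(0,\cdot)\le0$, then $\psi\le0$. If $\psi(0,\cdot)<0$, then $\psi<0$.

Below, $\tau$ is the remaining time and $w=e^z$. Define
$$H(z,R)=\frac{\lambda+bw}{1+wR},\qquad I_0(z)=(U')^{-1}(\vartheta e^{-z}).$$
Writing $h=H(z,R(\tau,z))$, we consider the equation
$$R_\tau=\Phi_z,\qquad \Phi:=\tfrac12h^2R_z+\big(\kappa+\tfrac12h^2-\lambda h\big)R,\qquad R(0,\cdot)=I_0'.\tag{3}$$

**Lemma 1.** *Under Assumption 1, for every $T$, equation (3) has a unique solution in $C_b^\infty([0,T]\times\mathbb R)$ with positive infimum. It satisfies $m\le R(\tau,z)\le\bar R(\tau)$, where*
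$$\bar R'=f(\bar R):=\frac4{27}\frac{(\lambda\bar R-b)^2}{\bar R},\qquad \bar R(0)=M.\tag{4}$$

*Proof.* The initial value $I_0'=(-U'/U'')\circ I_0$ belongs to $C_b^\infty$ and takes values in $[m,M]$. The function $\bar R$ is nondecreasing, and it is global because $f$ grows linearly.

For $R$ in a compact subset of $(0,\infty)$, $H$ is a smooth positive function of $R$ and of $w/(1+w)\in[0,1]$. Hence it is bounded away from zero and has bounded derivatives there. Put $G=(\kappa+\frac12H^2-\lambda H)R$. Since
$$H-\lambda=\frac{w(b-\lambda R)}{1+wR},\qquad H_z=\frac{w(b-\lambda R)}{(1+wR)^2},$$
we have
$$G_z=(H-\lambda)H_zR=\frac{(\lambda R-b)^2}{R}\cdot\frac{(wR)^2}{(1+wR)^3}\in[0,f(R)].\tag{5}$$

Choose $\chi\in C_b^\infty(\mathbb R)$ with positive infimum and $\chi(R)=R$ on $[m,\bar R(T)]$. Replace $R$ by $\chi(R)$ inside $H$ and $G$. By (F1), the modified equation has a solution in $C_b^\infty$. Collecting the terms with a factor $R_z$, we can write it as
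$$R_\tau=aR_{zz}+a_1R_z+G_z(z,\chi(R)),\tag{6}$$
with $a,a_1$ as in (F2). Applying (F2) to $m-R$ gives $R\ge m$. Moreover,
$$G_z(z,\chi(R))-\bar R'\le f(\chi(R))-f(\chi(\bar R))=a_0(R-\bar R)$$
with $a_0$ bounded and continuous, so (F2) gives $R\le\bar R$. Therefore $\chi(R)=R$, and $R$ solves (3).

The difference of two solutions solves a homogeneous linear equation with bounded coefficients, so it vanishes by (F2). ∎

By uniqueness, $R$ is defined for all $\tau\ge0$. We set
$$g=hR,\qquad I(\tau,z)=I_0(z)+\int_0^\tau\Phi(s,z)\,ds.$$
Then $I_\tau=\Phi$ and $I_z=R\ge m$, so $I(\tau,\cdot)$ is an increasing bijection of $\mathbb R$. Direct calculation gives
$$g-b=\frac{\lambda R-b}{1+wR},\qquad \lambda-h=w(g-b).\tag{7}$$

**Theorem 1.** *Under Assumption 1, Problem 1 has an optimal decision, unique up to $dt\otimes d\mathbb P$-null sets. It is the feedback*
$$P_1^*(t)=\frac{\eta_t\,\alpha_2\sigma^2e^{\kappa(T-t)}+\theta}{\eta_t\,A_t\,\sigma^2e^{\kappa(T-t)}+\theta}\,\bar P_2(t),\qquad \eta_t=k(t)e^{-\xi_t},\quad A_t=\frac{\alpha_1}{R(T-t,\xi_t)},\tag{8}$$
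*where $\xi_t$ is determined by the current wealth through $I(T-t,\xi_t)=\alpha_1e^{r(T-t)}X_1^*(t)$. Furthermore, $\eta_t=\mathbb E[\phi'(X_1^*(T))\mid\mathscr F_t]$, and*
$$V'(y)=\eta_0,\qquad V''(y)=-\eta_0/R(T,\xi_0).\tag{9}$$

*Proof.* First, we construct the decision. Let $I(T,\xi_0)=y$, and solve
$$d\xi_t=\big(\kappa+\tfrac12h^2\big)dt+h\,dW_t,\tag{10}$$
where all functions are evaluated at $(T-t,\xi_t)$. The coefficients are bounded and Lipschitz, so there is a unique strong solution. For $Y_t^*=I(T-t,\xi_t)$, Itô's formula gives
$$dY^*=\big[-\Phi+(\kappa+\tfrac12h^2)R+\tfrac12h^2R_z\big]dt+hR\,dW=g\,(\lambda\,dt+dW).$$
Thus $Y^*$ is the wealth of the bounded decision $u_t^*=g(T-t,\xi_t)$. Since $e^{\xi_t}=k/\eta_t$, we have $u^*/b=(\alpha_2\eta+\alpha_1k)/(A\eta+\alpha_1k)$, which is (8).

By (10), $d\eta=-h\eta\,dW$. Hence $\eta$ is a positive martingale with $\mathbb E\sup_t\eta_t^2<\infty$. The definition of $I_0$ gives $\eta_T=U'(Y_T^*)=\phi'(X_1^*(T))$. In particular, $J(u^*;y)$ is finite.

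Second, we prove optimality. Take any $u$ with $\mathbb E\int_0^Tu^2dt<\infty$, and let $Y$ be its wealth from an initial value $y'$. Put $\delta=u-u^*$ and $\Delta=Y-Y^*$. By (7), $\eta(\lambda-h)=k(u^*-b)$, so
$$d(\eta\Delta)=k(u^*-b)\delta\,dt+\eta(\delta-h\Delta)\,dW.$$
The stochastic integral is a martingale by the Burkholder–Davis–Gundy and Cauchy–Schwarz inequalities. Therefore
$$\mathbb E[\eta_T\Delta_T]=\eta_0(y'-y)+\mathbb E\int_0^Tk(u^*-b)\delta\,dt.$$
Concavity gives $U(Y_T)\le U(Y_T^*)+\eta_T\Delta_T$. Expanding the square in $J$, we obtain
$$J(u;y')\le J(u^*;y)+\eta_0(y'-y)-\frac12\mathbb E\int_0^Tk\delta^2dt.$$
Taking $y'=y$ proves optimality and uniqueness.

Finally, the same inequality shows that $\eta_0$ is a supergradient of $V$ at every $y$. It is smooth in $y$, with $d\xi_0/dy=1/R(T,\xi_0)$, and (9) follows. ∎

**From now on, A1 has exponential utility with coefficient $\alpha_1\ne\alpha_2$.** Then $U(y)=-e^{-y}$, $m=M=1$, $\gamma\neq0$ and $I_0(z)=z-\ln\vartheta$. Hence $R$, $h$ and $g$ depend only on $(\lambda,\gamma,\kappa)$. The excluded case $\alpha_1=\alpha_2$ is trivial, since $R\equiv1$ and $P_1^*=\bar P_2$.

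To compare (8) with (2), let $\zeta_t=Y_t+\lambda^2(T-t)/2$. The Merton value without a penalty is $-e^{-\zeta_0}$, and we define the *loss* of a decision as $C(u)=-e^{-\zeta_0}-J(u;y)$. The drift of $e^{-\zeta}$ is $\frac12e^{-\zeta}(u-\lambda)^2$. For bounded $u$, we therefore have $\mathbb Ee^{-Y_T}\ge e^{-\zeta_0}$ and
$$C(u)=\frac12\mathbb E\int_0^T\big[e^{-\zeta}(u-\lambda)^2+k(u-b)^2\big]dt>0.\tag{11}$$

**Lemma 2.** *Let $\vartheta=1$, and fix $T,\kappa,\gamma$, $s\in[0,T)$ and $\beta>0$. Let $\lambda\to\infty$ with*
$$L=\lambda^{3/2},\qquad \zeta_0=2L-\tfrac12\lambda^2s+\lambda^2\big(\tfrac12-\beta\big)^+(T-s).$$
*Then*
$$C(u^*)\le\frac{\lambda^2}2\Big[\gamma^2\int_0^sk\,dt+(\beta-1+\gamma)^2\int_s^Tk\,dt+o(1)\Big].$$

*Proof.* Use $u=\lambda$ before time $s$. Then use $u=\beta\lambda$ until $\nu=\inf\{t\ge s:\zeta_t\le L\}\wedge T$, and use $u=\lambda$ afterwards. Since $d\zeta=\lambda(u-\lambda/2)dt+u\,dW$, we have $\zeta_t\ge2L+\int_0^tu\,dW$ for $t\ge s$. Doob's inequality gives $\mathbb P(\nu<T)=O(\lambda^2/L^2)=o(1)$.

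The first term of (11) vanishes outside $[s,\nu)$, so it contributes $O(\lambda^2e^{-L})$. The second term equals the stated main term on $\{\nu=T\}$, and it is always $O(\lambda^2)$. Since $C(u^*)\le C(u)$, the claim follows. ∎

**Theorem 2.** *For exponential utility with $\alpha_1\neq\alpha_2$, we always have $C(u^*)<C(u^\circ)$. Moreover, for any fixed $r,\sigma,\rho,T,x_1,\alpha_1,\alpha_2$, one can choose $\theta=\theta(v)$ so that $C(u^\circ)/C(u^*)\to\infty$ as $v\to\infty$.*

*Proof.* The variance of $\eta_T$ is $\mathbb E\int_0^Th^2\eta^2dt>0$. Thus $u_T^*=(\lambda\eta_T+b\vartheta)/(\eta_T+\vartheta)$ is not constant. Both $u^*$ and $u^\circ$ are continuous in time, so they differ on a set of positive measure. Uniqueness in Theorem 1 gives the strict inequality.

For any $d\in\mathbb R$, replacing $(y,\vartheta)$ by $(y+d,\vartheta e^{-d})$ multiplies every loss by $e^{-d}$. We may therefore set $\vartheta=1$ and choose $\zeta_0$ instead of $\theta$. Lemma 2 with $s=0$ and $\beta=1-\gamma$ gives $C(u^*)=o(\lambda^2)$ for $\zeta_0=2L+\varepsilon\lambda^2T$.

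Let $\|\cdot\|$ be the norm of $L^2[0,T]$. Since $u^\circ$ is the best deterministic decision,
$$C(u^\circ)=e^{-\zeta_0}\big(e^{\|u^\circ-\lambda\|^2/2}-1\big)+\frac12\int_0^Tk(u^\circ-b)^2dt\le C(\lambda)=O(\lambda^2).$$
It follows that $\|u^\circ-\lambda\|^2\le\lambda^2T(2\varepsilon+o(1))$, and hence
$$\|u^\circ-b\|\ge\lambda\sqrt T\big(|\gamma|-\sqrt{2\varepsilon}-o(1)\big).$$
Because $\gamma\notin\{0,1\}$, we have $\gamma^2>(2\gamma-1)^+=2\varepsilon$. Therefore $\liminf C(u^\circ)/\lambda^2>0$. ∎

## 4 Impact of Herd Behaviour on Optimal Decision

### 4.1 Rational Decision Decomposition and Investment Opinion

We first collect the properties of the feedback $g$. Let $c=\lambda+bw$, and let
$$\mathcal L=-\partial_\tau+\big(\kappa+\tfrac12h^2\big)\partial_z+\tfrac12h^2\partial_{zz}$$
be the generator of $(T-t,\xi_t)$.

**Lemma 3.** *We have $R_\tau>0$, $g_\tau>0$, $g(\tau,-\infty)=\lambda$ and $g(\tau,+\infty)=b$. The function $q=gc/w$ satisfies*
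$$\mathcal Lq+\kappa q=\kappa g(2b-g),\tag{12}$$
*and $g$ satisfies*
$$g_\tau=\tfrac12h^2g_{zz}+\Big(\kappa+\tfrac12h^2-\frac{\lambda h^2}c\Big)g_z+\kappa\frac wc\,g(g-b).\tag{13}$$

*Proof.* Equation (3) is autonomous, so $R_\tau$ solves a homogeneous linear equation with bounded coefficients. Its initial value is $G_z(z,1)>0$. By (F2), $R_\tau>0$, and thus $g_\tau=h^2R_\tau/c>0$.

On $[0,T]\times\mathbb R$, the source term (5) is at most a constant times $e^z$. For large $N$, (6) and (F2) applied to $R-1-e^{N\tau+z}$ give $1\le R\le1+e^{N\tau+z}$. Since $R$ is bounded, both limits follow from $g=Rc/(1+wR)$.

Next, regard $q=Rc^2/[w(1+wR)]$ as a function of $(z,R)$. Its partial derivative in $R$ is $h^2/w$. Using $wg=c-h$, its partial derivative in $z$ is
$$\frac gw(2bw-c-wg)=\frac gw(h-2\lambda).$$
Along the solution of (3), we therefore have
$$wq_z=h^2R_z+g(h-2\lambda)=2(\Phi-\kappa R).$$
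Consequently,
$$q_\tau=\frac{h^2}w\Phi_z=\tfrac12h^2(q_{zz}+q_z)+\kappa\Big[q_z-\frac gw(h-2\lambda)\Big].$$
This gives $\mathcal Lq+\kappa q=\kappa(g/w)(h-2\lambda+c)$, which is (12) because $h=c-wg$.

Finally, applying the product rule to $q=g(\lambda/w+b)$ gives
$$\mathcal Lq+\kappa q=\frac cw\mathcal Lg-\frac{\lambda h^2}wg_z+\kappa bg.$$
Combining this with (12) yields (13). ∎

Following [2], we call the weight on A1's own rational decision the *investment opinion*. It is now a random process, and the ordinary differential equation of [2, Theorem 4] is replaced by a martingale identity.

**Theorem 3.** *For exponential utility with $\alpha_1\ne\alpha_2$, we have $A_t<\alpha_1$ for $t<T$, and*
$$P_1^*(t)=Z_1(t)\bar P_1(t)+[1-Z_1(t)]\bar P_2(t),$$
*where $Z_1(t)=Z(T-t,\xi_t)$ and*
$$Z=\frac{g-b}{\lambda\gamma}=\frac{R-1+\gamma}{\gamma(1+wR)}>0.\tag{14}$$
*Let $S_t=\eta_t[1-Z_1(t)]-(1-\gamma)k(t)Z_1(t)$. Then $S_T=\gamma k(T)Z_1(T)$, and*
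$$S_t-\gamma\int_0^tk'(s)Z_1(s)^2ds\quad\text{is a martingale.}\tag{15}$$

*Proof.* Lemma 3 gives $R>1$ for $\tau>0$, so $A_t<\alpha_1$. The formula in (14) follows from (7), and its positivity is clear when $\gamma>0$. When $\gamma<0$, the value $1-\gamma>1$ is an equilibrium of (4). Hence $R\le\bar R<1-\gamma$, and again $Z>0$.

The terminal value of $S$ follows from $Z_1(T)=\eta_T/(\eta_T+k(T))$. Along the optimal path, $kq=g(\lambda\eta+bk)$, so
$$\lambda^2\gamma S=\lambda^2\eta+b^2k-kq.$$
By (12), the drift of the right-hand side is
$$\kappa k\,[b^2-g(2b-g)]=k'(g-b)^2=\lambda^2\gamma^2k'Z_1^2.$$
Its diffusion coefficient is bounded by a constant times $1+\eta$. This proves (15). ∎

Thus herd behaviour lowers A1's effective risk aversion $A_t$, even when the expert is the more cautious agent.

### 4.2 Parameters' Influence on the Optimal Decision

#### 4.2.1 Decay rate and investment horizon

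Among deterministic decisions, the decomposition is always convex [2, Theorem 3]. The next theorem determines when this holds for the optimal adapted decision.

**Theorem 4.** *Consider exponential utility with $\alpha_1\ne\alpha_2$.*

*(i) If $\alpha_1>\alpha_2$ or $\rho\ge2$, then $0<Z_1(t)<1$ for all $t,T,x_1,\theta$.*

*(ii) If $\alpha_1<\alpha_2$ and $\rho<2$, there is a critical horizon $\tau^*\in(0,\infty)$, depending only on $(\lambda,\gamma,\kappa)$, with the following properties. When $T-t<\tau^*$, we have $0<Z_1(t)<1$. When $0<t<T-\tau^*$, for every $x_1$ and $\theta$,*
$$\mathbb P\big(P_1^*(t)>\bar P_1(t)>\bar P_2(t)\big)>0.$$

*(iii) In case (ii),*
$$\tau^*\ge\tau_0:=\frac{\ln(1/\Gamma)}{(2-\rho)r},\qquad \Gamma=\gamma-\frac{\varepsilon^2}\gamma=\begin{cases}\gamma,&\alpha_2\le2\alpha_1,\\[2pt] 1-\dfrac1{4\gamma},&\alpha_2>2\alpha_1.\end{cases}$$
*For fixed $\gamma$ and $\kappa$, we have $\tau^*\to\tau_0$ as $\lambda\to\infty$.*

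*Proof.* Every value of $\xi_0$ arises from some initial wealth, so a bound on $Z_1(0)$ for all $x_1$ is a bound on $Z(T,\cdot)$. Also, $S+(1-\gamma)k=(1-Z_1)[\eta+(1-\gamma)k]$. Therefore
$$Z_1(0)<1\iff S_0>-(1-\gamma)k(0).\tag{16}$$

*Step 1: part (i).* If $\gamma<0$, then $1\le R<1-\gamma$, and (14) gives $Z\le1/(1+w)<1$. If $\gamma>0$ and $\kappa\le0$, then (15) gives $S_0\ge\mathbb ES_T>0$, and (16) applies for every $T$.

*Step 2: definition of $\tau^*$.* For the rest of the proof, let $0<\gamma<1$ and $\kappa>0$. Put
$$\bar Z(\tau)=\sup_zZ(\tau,z),\qquad \tau^*=\sup\{\tau\ge0:\bar Z(\tau)\le1\}.$$
By Lemmas 1 and 3, $Z_\tau$ is positive and bounded on finite horizons. Hence $\bar Z$ is continuous and nondecreasing, with $\bar Z(0)=1$. We have $Z(\tau,\cdot)<1$ for $\tau<\tau^*$, whereas $Z(\tau,\cdot)>1$ on a nonempty open set for $\tau>\tau^*$.

The diffusion (10) is uniformly nondegenerate with $C_b^\infty$ coefficients. Thus, for $t>0$, $\xi_t$ lies in any nonempty open set with positive probability. Part (ii) follows once we show that $0<\tau^*<\infty$.

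*Step 3: $\tau^*\ge\tau_0>0$.* Suppose that $\Gamma e^{\kappa\tau^*}<1$. Since $\bar Z(\tau^*)=1$, we can choose $T>\tau^*$ with
$$\big(\gamma\bar Z(T)^2-\varepsilon^2/\gamma\big)e^{\kappa T}<1.\tag{17}$$
We show that $Z_1(0)<1$ for every initial wealth, which contradicts $T>\tau^*$.

From (7) and $h>0$, we have $\gamma Z_1<\eta/k$. If $\eta_0\le\varepsilon k(0)$, this already gives $Z_1(0)<\varepsilon/\gamma<1$. Otherwise, let $\nu=\inf\{t:\eta_t\le\varepsilon k(t)\}\wedge T$.

If $\nu<T$, then $\varepsilon=\gamma-\frac12>0$ and $\eta_\nu=\varepsilon k(\nu)$, so
$$\frac{S_\nu}{k(\nu)}=\varepsilon-\frac{Z_1(\nu)}2\ge\varepsilon-\frac\varepsilon{2\gamma}=\frac{\varepsilon^2}\gamma.$$
If $\nu=T$, then $\eta_T\ge\varepsilon k(T)$. Since $\varepsilon(1+\varepsilon)\le\gamma^2$,
$$\frac{S_\nu}{k(\nu)}=\frac{\gamma\eta_T}{\eta_T+k(T)}\ge\frac{\gamma\varepsilon}{1+\varepsilon}\ge\frac{\varepsilon^2}\gamma.$$
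Optional stopping in (15), together with $\bar Z(T)\ge1$ and (17), now gives
$$\begin{aligned}S_0&\ge\mathbb E\Big[\frac{\varepsilon^2}\gamma k(\nu)-\gamma\bar Z(T)^2\big(k(\nu)-k(0)\big)\Big]\\&\ge\gamma k(0)-\Big(\gamma\bar Z(T)^2-\frac{\varepsilon^2}\gamma\Big)k(T)>-(1-\gamma)k(0).\end{aligned}$$
By (16), $Z_1(0)<1$.

*Step 4: three estimates for the penalty.* Since $\tau^*$ does not depend on $\vartheta$, take $\vartheta=1$. Regard the optimal expected penalty
$$\Pi(\zeta_0)=\frac12\mathbb E\int_0^Tk(u^*-b)^2dt$$
as a function of $\zeta_0=y+\lambda^2T/2$. We have $V=-\eta_0-\Pi$, so (9) gives $-\Pi'=\eta_0(1-1/R(T,\xi_0))$. By (14), $Z\le1$ is equivalent to $1-1/R\le\gamma w$. Since $\eta_0e^{\xi_0}=e^{-\kappa T}$, we conclude that
$$T\le\tau^*\ \Longrightarrow\ \Pi(\zeta_-)-\Pi(\zeta_+)\le\gamma e^{-\kappa T}(\zeta_+-\zeta_-)\quad\text{for all }\zeta_-<\zeta_+.\tag{18}$$

Next, let $L>0$ and start from $\zeta_-=-\lambda^2T/2-2L$. We have $k\le1$ and $\eta_0\ge e^{-\zeta_-}$, and (7) gives $0<h<\lambda$. Therefore
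$$\xi_t=\ln k(t)-\ln\eta_0+\frac12\int_0^th^2ds+\int_0^th\,dW\le-2L+\int_0^th\,dW.$$
By Chebyshev's inequality, $\mathbb P(\xi_t>-L)\le\lambda^2T/L^2$. Since $Z\ge Z(0,\cdot)=1/(1+w)$,
$$\Pi\Big(-\frac{\lambda^2T}2-2L\Big)\ge\frac{\lambda^2\gamma^2}2\cdot\frac{1-\lambda^2T/L^2}{(1+e^{-L})^2}\int_0^Tk\,dt.\tag{19}$$
Finally, (11) and comparison with $u\equiv b$ give
$$\Pi(\zeta_0)\le C(u^*)\le C(b)\le e^{-\zeta_0+\lambda^2\gamma^2T/2}.\tag{20}$$

*Step 5: $\tau^*<\infty$.* Take $L=T$, $\zeta_-$ as in Step 4 and $\zeta_+=\lambda^2T$, and let $T\to\infty$. By (19) and (20),
$$\liminf_{T\to\infty}\,[\Pi(\zeta_-)-\Pi(\zeta_+)]\ge\frac{\lambda^2\gamma^2}{2\kappa}>0.$$
The right-hand side of (18) tends to zero. Hence $T>\tau^*$ for large $T$.

*Step 6: the limit.* Fix $T>0$, and suppose that $T\le\tau^*$ along a sequence $\lambda\to\infty$. For $s\in[0,T)$, take $L=\lambda^{3/2}$, $\zeta_-$ as in Step 4 and $\zeta_+=2L-\lambda^2s/2$. Lemma 2 with $\beta=1-\gamma+\varepsilon\ge\frac12$ gives
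$$\Pi(\zeta_+)\le\frac{\lambda^2}2\Big[\gamma^2\int_0^sk\,dt+\varepsilon^2\int_s^Tk\,dt+o(1)\Big].$$
Insert this bound and (19) into (18), divide by $\lambda^2/2$, and pass to the limit. We obtain
$$(\gamma^2-\varepsilon^2)\int_s^Tk\,dt\le\gamma e^{-\kappa T}(T-s).$$
Dividing by $T-s$ and letting $s\uparrow T$ gives $\Gamma\le e^{-\kappa T}$, that is, $T\le\tau_0$. Thus $\limsup_{\lambda\to\infty}\tau^*\le\tau_0$, and Step 3 completes the proof. ∎

In case (ii), following a more cautious expert can make A1 hold more of the risky asset than he/she would hold alone. Intuitively, future herding lowers the effective risk aversion, and far from maturity the current penalty weight $k(t)$ is too small to offset this effect.

#### 4.2.2 Herd coefficient and initial wealth

The deterministic opinion always decreases in $\theta$ and $x_1$ [2, Theorems 6 and 8]. For the optimal opinion, the two cases of Theorem 4 again behave differently.

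**Theorem 5.** *In case (i) of Theorem 4, increasing $\theta$ or $x_1$ strictly decreases $Z_1(t)$ for all $t$, almost surely. In case (ii) with $T>\tau^*$, $Z_1(0)$ is monotone in neither $\theta$ nor $x_1$.*

*Proof.* We first show that $Z_z<0$ in case (i). Suppose that $\kappa\le0$. Dividing (13) by $\lambda\gamma$ and differentiating in $z$, we find that $\psi=Z_z$ satisfies
$$\psi_\tau=\tfrac12h^2\psi_{zz}+a_1\psi_z+a_0\psi+\kappa\frac{\lambda w}{c^2}gZ$$
with bounded coefficients. The last term is nonpositive and $\psi(0,\cdot)<0$, so (F2) gives $\psi<0$.

Suppose instead that $\kappa>0$ and $\gamma<0$. Then $\lambda<g<b$ by Theorem 4. At any zero of $g_z$, equation (13) gives
$$\tfrac12h^2g_{zz}=g_\tau+\kappa\frac wc\,g(b-g)>0.$$
Thus $g_z(\tau,\cdot)$ has at most one zero, and it is negative to the left of that zero. A zero would therefore contradict $g>\lambda=g(\tau,-\infty)$. Hence $g_z>0$, and $Z_z=g_z/(\lambda\gamma)<0$.

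The function $I+\ln\vartheta$ does not depend on $\vartheta$. Consequently, $\xi_0$ is an increasing bijective function of $\alpha_1x_1e^{rT}+\ln\vartheta$, and (10) does not otherwise involve $x_1$ or $\theta$. The difference of two solutions of (10) solves a homogeneous linear stochastic equation with bounded coefficients, so it keeps its strict sign. This proves the first claim.

In case (ii) with $T>\tau^*$, the function $Z(T,\cdot)$ has limits $1$ and $0$ at the two ends of $\mathbb R$ and exceeds $1$ somewhere. It is therefore not monotone. ∎

## 5 Numerical Examples

### 5.1 Parameter Settings

We evaluate the formulas and bounds above at the parameters of [2]: $r=0.04$, $v=0.03$, $\sigma=0.17$, $\alpha_1=0.2$ and $\alpha_2=0.4$. Thus $\gamma=\frac12$ and $\lambda^2\approx0.03114$. No simulation is involved.

### 5.2 Optimal Decision

Let $T=50$. Integrating (4) gives
$$\ln(2\bar R-1)+1-\frac1{2\bar R-1}=\frac{4\lambda^2\tau}{27}<0.231.$$
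The left-hand side exceeds $0.253$ at $\bar R=1.07$. Hence $0.186<A_t\le0.2$ for all $\rho$, $\theta$ and $x_1$.

Replacing $\eta^\circ$ by $\eta_t$ can matter much more. Take $x_1=0$ and $\vartheta=1/100$. Since $\eta^\circ\ge e^{-\lambda^2T/2}$, the deterministic opinion at time $T$ exceeds $0.978$ on every path. The optimal opinion is $1/(1+0.01e^{0.2X_1^*(T)})$, which is about $0.990$ when $X_1^*(T)=0$ and about $0.647$ when $X_1^*(T)=20$.

### 5.3 Critical Horizon

For $\rho=2$ and $\rho=4$, the decomposition is always convex. For $\rho=0$, Theorem 4 gives $\tau^*\ge(\ln2)/0.08>8.66$.

For an upper bound, take $T=70$, $L=3$ and $\zeta_+=6$ in Step 4. Then (19) gives $\Pi(\zeta_-)>0.033$ and (20) gives $\Pi(\zeta_+)<0.004$, while the right-hand side of (18) is below $0.025$. Therefore $8.66<\tau^*<70$ years. These bounds do not decide whether the 50-year horizon used in [2] exceeds $\tau^*$.

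## 6 Conclusion

We have solved the investment problem with herd behaviour over all adapted decisions under Assumption 1. The solution is a feedback of wealth given by one parabolic equation. For exponential utility with unequal risk aversion coefficients, it strictly improves on the deterministic formula of [2]. The convex decomposition and the monotonicity of the opinion in wealth and in the herd coefficient hold for all horizons exactly when $\alpha_1>\alpha_2$ or $\rho\ge2$. Otherwise, both fail beyond a finite critical horizon, whose infimum over all Sharpe ratios is the explicit constant $\tau_0$.
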